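# Compactly Supported Shift Orthogonal Basis Functions with a Banded Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that for every $0<\epsilon<1$ there is an orthonormal basis of $L^2(\mathbb R)$, consisting of integer shifts of smooth functions supported in $[0,1+\epsilon]$, in which differentiation is exactly a finite stencil. The derivative of a basis function involves only its own and the two adjacent shifts, and only depth indices within $227$ of its own. In every Sobolev norm of integer order, best approximation from the first $N$ depths has the same order as approximation by plane waves. It is also shown that generators with a common bounded support cannot satisfy the three-term relation of Shift Orthogonal Plane Waves. The construction is an existence proof and gives no upper bound on the entries of the stencil.

## 1 Introduction

Let $\xi^1_0,\xi^2_0,\ldots$ be functions on the real line, and set $\xi^i_j(x)=\xi^i_0(x-j)$ for $j\in\mathbb Z$. Following Barekat, Lai, Yin, Osher, Caflisch and Ozoliņš [1], we call the $\xi^i_j$ *Shift Orthogonal Basis Functions (SOBFs)* when they form an orthonormal basis of $L^2(\mathbb R)$. Here $i$ is the *depth index* and $j$ is the *shift index*. Reference [1] works on a periodic interval, to which our construction is transferred in section 4.

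Two families with complementary advantages appear in [1]. The Compressed Plane Waves (CPWs) of [2] are designed to have compact support. The Shift Orthogonal Plane Waves (SOPWs) $\theta^i_j$ have a simple derivative:
$$\partial_x\theta^i_j\in\operatorname{span}\{\theta^{i-1}_l,\theta^i_l,\theta^{i+1}_l\}_{l}. \tag{1.1}$$
However, SOPWs extend over the whole domain, and all shifts $l$ occur in (1.1). This suggests a question. *Can SOBFs have a common compact support, approximate as well as plane waves, and have a derivative matrix that is banded in both indices?*

The main contribution of this paper is a positive answer (theorem 2.1). In the resulting basis, every differential operator with constant coefficients is an operator of finite range on the lattice $\mathbb N\times\mathbb Z$, with no discretization error. We also prove three restrictions on such bases (theorem 2.2). The band must be wider than in (1.1), its entries cannot be bounded by a linear function of the depth, and neighboring supports must overlap.

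Earlier constructions have some of these properties. Wilson's phase space Wannier functions [3] have a Laplacian that is tridiagonal in depth. Like the Wilson bases of [4], they have exponential tails, and their couplings within one depth decay exponentially rather than terminate [3, equation 2.5]. Local cosine bases [5] are smooth and have short support, but their derivative is not banded. Compactly supported orthogonal shape functions were built in [6]. White [7] found six infinitely differentiable ones that reproduce polynomials up to degree five, and reported no guarantee that his procedure continues. Dijkema and Stevenson [9] obtained exactly sparse mass and stiffness matrices with non-orthogonal cubic wavelets. Iserles and Webb [10, 11] characterized the orthonormal systems with a tridiagonal derivative, without imposing shift orthogonality. We know of no earlier basis with all the properties in theorem 2.1.

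The proof borrows several ideas. Adding auxiliary functions to make neighboring shifts orthogonal is the method of Donovan, Geronimo and Hardin [8]. Cutting a function in two by solving a quadratic equation appears in [7]. Raising a Gram matrix by small perturbations with large derivatives is in the spirit of Nash [12], and the final ordering is a block Lanczos ordering (see [11] for differential Krylov spaces). What has to be added is a way to reach completeness while keeping both the bandwidth and the supports bounded.

The rest of the paper is arranged as follows. Section 2 states the results and reduces the existence theorem to a problem on one interval. Section 3 solves that problem. Section 4 gives an application to differential operators, and section 5 concludes. Appendices A and B contain the proofs of a deformation lemma and of theorem 2.2.

## 2 Banded Shift Orthogonal Basis Functions

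Functions are real valued unless stated otherwise. We write $\partial=d/dx$, $\|\cdot\|$ for the $L^2$ norm, and $\Pi_E$ for the orthogonal projection onto $E$. Spans consist of finite linear combinations. The space of polynomials of degree less than $n$ is $\mathcal P_n$.

**Theorem 2.1.** *For every $0<\epsilon<1$ there exist real valued SOBFs with the following properties.*

1. *Every $\xi^i_0$ belongs to $C^\infty(\mathbb R)$ and is supported in $[0,1+\epsilon]$.*
2. *For all $i$ and $j$,*
$$\partial\xi^i_j\in\operatorname{span}\{\xi^k_l:\ |k-i|\le227,\ |l-j|\le1\}.$$
3. *If $i>570n$, then $\xi^i_j$ is orthogonal to $\mathcal P_n$.*
4. *Let $0\le r\le s$ and $N\ge1$ be integers. For every $f\in H^s(\mathbb R)$ there is $g$ in the closed span of $\{\xi^i_j: i\le N\}$ such that*
$$\|f-g\|_{H^r}\le C(r,s,\epsilon)\,N^{r-s}\|f\|_{H^s}. \tag{2.1}$$
*Moreover, the span of the basis is dense in every $H^r(\mathbb R)$.*

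For $r=0$ one may take $g$ to be the truncated expansion of $f$. For $r\ge1$, (2.1) is a statement about best approximation.

**Theorem 2.2.** *Consider real or complex SOBFs such that all $\xi^i_0$ are supported in one bounded interval $K$. Derivatives are taken in the sense of distributions.*

1. *There is no nonconstant polynomial $P$ such that $P(\partial)\xi^i_0\in\operatorname{span}\{\xi^k_l:k\le i+1\}$ for all $i$. In particular, neither $\partial$ nor $\partial^2$ is tridiagonal in depth.*
2. *Suppose that, for some $b$, $\partial\xi^i_0\in\operatorname{span}\{\xi^k_l:|k-i|\le b\}$ for all $i$. If $\|\partial\xi^i_0\|\le a_i$ with $a_i$ nondecreasing, then $\sum_i1/a_i<\infty$.*
3. *If $K$ has length at most $1$, the span of the basis is not a dense subspace of $H^1(\mathbb R)$.*

The proof of theorem 2.1 requires some notions concerning the interval where two neighboring supports overlap. We rescale this interval to $[0,1]$.

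A smooth function is *flat at a point* if it vanishes there with all its derivatives. It is called *flat* if it is flat at both $0$ and $1$. A *split space* is a finite dimensional space $E\subset C^\infty[0,1]$ with an orthogonal decomposition
$$E=E^{\mathsf L}\oplus E^{\mathsf R},$$
where the elements of $E^{\mathsf L}$ are flat at $1$ and those of $E^{\mathsf R}$ are flat at $0$. Integration by parts gives
$$\langle f',g\rangle=-\langle f,g'\rangle\qquad\text{for } f\in E^{\mathsf L},\ g\in E^{\mathsf R}. \tag{2.2}$$
Write $E\preceq F$ if $E^{\mathsf L}\subset F^{\mathsf L}$ and $E^{\mathsf R}\subset F^{\mathsf R}$. In that case $F\ominus E$ is also split. A *tower of width $b$* is a finite or infinite sequence of split spaces $E_0\preceq E_1\preceq\cdots$ such that
$$\partial E_t\subset E_{t+1},\qquad \dim E_{t+1}-\dim E_t\le b.$$

Next set
$$w(x)=c\,e^{-1/x-1/(1-x)},\qquad \chi(x)=\int_x^1w,$$
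where $c$ is chosen so that $\chi(0)=1$. Define the *reference spaces*
$$\mathcal R_n=\chi\mathcal P_n+(1-\chi)\mathcal P_n+w\mathcal P_n+\operatorname{span}\{wx^{-k},\,w(1-x)^{-k}:1\le k\le2n\},$$
and $\mathcal R=\bigcup_n\mathcal R_n$. Then $\mathcal R_0=\{0\}$, $\mathcal P_n\subset\mathcal R_n$, and $\dim\mathcal R_{n+1}-\dim\mathcal R_n\le7$. Because $w'/w=x^{-2}-(1-x)^{-2}$,
$$\partial\mathcal R_n\subset\mathcal R_n+\operatorname{span}\{wx^{-k},\,w(1-x)^{-k}:k=2n+1,\,2n+2\}\subset\mathcal R_{n+1}. \tag{2.3}$$

**Theorem 2.3.** *There is an infinite tower $(E_t)_{t\ge0}$ of width $113$, with $E_0=\{0\}$, that has the following property. For each $n\ge1$ there is a linear map $J:\mathcal R_n\to E_{5n}$ such that $Jf-f$ is flat and*
$$\|(Jf)^{(k)}\|=\|f^{(k)}\|\qquad\text{for } f\in\mathcal R_n,\ 0\le k\le n.$$

Theorem 2.3 is proved in section 3. For $p\in\mathcal P_n$, it shows that $Jp$ is a polynomial with the same Taylor series at $0$ as $p$. Hence $\mathcal P_n\subset E_{5n}$.

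**Proof of theorem 2.1:** Let $V_t$ consist of the functions $f\in C^\infty(\mathbb R)$ supported in $[0,1+\epsilon]$ such that
$$f(\epsilon\,\cdot)\in E_t^{\mathsf R},\qquad f|_{[\epsilon,1]}\in\mathcal P_t,\qquad f(1+\epsilon\,\cdot)\in E_t^{\mathsf L}.$$
Then $V_0=\{0\}$. The quotient $V_{t+1}/V_t$ embeds in $(E_{t+1}/E_t)\times(\mathcal P_{t+1}/\mathcal P_t)$, so its dimension is at most $114$. List orthonormal bases of $V_t\ominus V_{t-1}$, for $t=1,2,\ldots$, as $\xi^1_0,\xi^2_0,\ldots$. Call $t$ the *level* of these functions and of their shifts. Since $E_t^{\mathsf L}\perp E_t^{\mathsf R}$, the $\xi^i_j$ are orthonormal. Property 1 holds by definition.

Let $\mathcal F_t$ be the space of $f\in C^\infty(\mathbb R)$ such that $f(j+\epsilon\,\cdot)\in E_t$ and $f|_{[j+\epsilon,j+1]}\in\mathcal P_t$ for all $j$. Clearly $V_t\subset\mathcal F_t$ and $\partial\mathcal F_t\subset\mathcal F_{t+1}$. For $f\in\mathcal F_t$, define
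$$f_j=\begin{cases}\text{the }\mathsf R\text{ component of }f&\text{on }[j,j+\epsilon],\\ f&\text{on }[j+\epsilon,j+1],\\ \text{the }\mathsf L\text{ component of }f&\text{on }[j+1,j+1+\epsilon],\\ 0&\text{elsewhere.}\end{cases}$$
The flatness conditions make $f_j$ smooth. Thus $f_j(\cdot+j)\in V_t$ and $f=\sum_jf_j$. Every element of $\mathcal F_t$ is therefore a locally finite combination of basis functions of level at most $t$, and its coefficients are its inner products with them. Since $\mathcal P_n\subset\mathcal F_{5n}$ and $\dim V_{5n}\le570n$, property 3 follows.

If $\xi^i_j$ has level $t$, then $\partial\xi^i_j\in\mathcal F_{t+1}$. The identity $\langle\partial\xi^i_j,\xi^k_l\rangle=-\langle\xi^i_j,\partial\xi^k_l\rangle$ excludes levels below $t-1$ from its expansion, and the supports exclude $|l-j|\ge2$. Two consecutive levels contain at most $228$ depth indices. This proves property 2.

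For property 4 we may assume that $n=\lfloor N/570\rfloor>s$, since otherwise $g=0$ suffices. There are $p_j\in\mathcal P_n$ with
$$\|f-p_j\|_{H^r(j,j+2)}\le C(r,s)\,n^{r-s}\|f\|_{H^s(j,j+2)}.$$
For $r=0$ this is the classical estimate for Legendre expansions [14]. The general case follows by applying it to $f^{(r)}$ and integrating. Put $q_j(x)=(p_{j-1}-p_j)(j+\epsilon x)$. Define $g=p_j$ on $[j+\epsilon,j+1]$, and
$$g(j+\epsilon x)=p_j(j+\epsilon x)+J(\chi q_j)(x)\qquad\text{for }0\le x\le1.$$
The Taylor series match at all junctions, so $g\in\mathcal F_{5n}$. Moreover,
$$\|J(\chi q_j)\|_{H^r}=\|\chi q_j\|_{H^r}\le C(r,\epsilon)\left(\|f-p_{j-1}\|_{H^r(j,j+\epsilon)}+\|f-p_j\|_{H^r(j,j+\epsilon)}\right).$$
Squaring and summing over $j$ gives (2.1).

Finally, if $f\in C_c^\infty(\mathbb R)$, then only finitely many $p_j$ are nonzero, and $g$ is a finite combination of the $\xi^i_j$. Hence their span is dense in every $H^r$. The case $r=0$ shows that they are SOBFs. ∎

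## 3 Construction of the Tower

The tower is built in stages. Each stage absorbs a large reference space, which adds too many dimensions for a single step. The enlarged space is then prolonged by a long tower of small width, and the absorbed dimensions are spread along that tower. The prolongation requires a small perturbation of the functions already constructed.

### 3.1 Free Pairs and Their Deformations

Let $\mathcal C_s$ be the space of $f\in C^\infty[0,1]$ that satisfy two conditions. The Taylor series of $f$ at $0$ and at $1$ belong to $\mathcal P_s$, and $f$ is real analytic on $(0,1)$ except at finitely many *singular points*. We have $\mathcal R_s\subset\mathcal C_s$, and elements of $\mathcal R$ have no singular points. A *bump* is a rescaled copy of $w$ on a closed subinterval of $(0,1)$, extended by zero. Its singular points are the two ends of its support.

Let $\mathcal W\subset\mathcal R$ be the space of polynomial multiples of $w$. Three elementary facts are used repeatedly.

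**(F1)** $\mathcal W$ is dense among flat functions in the $C^\infty$ topology. Indeed, $C_c^\infty(0,1)$ is dense among them, and for $f\in C_c^\infty(0,1)$ one approximates $f/w$ by polynomials. In particular $\mathcal W$ is dense in $L^2$. So the inner products of an element of $\mathcal W$ with finitely many linearly independent functions can be prescribed arbitrarily.

**(F2)** If $P$ is a nonzero polynomial, then $f$ and $P(\partial)f$ have the same singular points.

**(F3)** Let $\Phi_\tau$ be polynomial maps of degree at most two between fixed finite dimensional spaces, whose coefficients converge to those of $\Phi_0$ as $\tau\to0$. If $D\Phi_0(0)$ is onto, then for small $\tau$ there are $h_\tau\to0$ with $\Phi_\tau(h_\tau)=\Phi_0(0)$. This is the implicit function theorem, with the coefficients as parameters.

Consider finite dimensional spaces $\mathcal P_s\subset E\subset F\subset\mathcal C_s$ with $\partial E\subset F$, and let $e_1,\ldots,e_d$ be a basis of $F$ modulo $E$. Call $(E,F)$ a *free pair of rank $d$* if the derivatives $e_p^{(k)}$, for $1\le p\le d$ and $k\ge0$, are linearly independent modulo $E$. Equivalently,
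$$\dim(F+\partial F+\cdots+\partial^kF)=\dim E+(k+1)d\qquad\text{for all }k\ge0.$$
In that case $(F,F+\partial F)$ is also free of rank $d$. By (F2), adding to $F$ a function of $\mathcal C_s$ with a new singular point gives a free pair of rank $d+1$.

A *deformation* of $(E,F)$ is an injective linear map $\iota:F\to\mathcal C_s$ such that $\iota f-f$ is flat for $f\in F$, and $(\iota f)'=\iota(f')$ for $f\in E$. It is *$\eta$-small* on a subspace if $\|\iota f-f\|\le\eta\|f\|$ there. A deformation that is isometric on a split space carries it to a split space.

**Lemma 3.1.** *Let $(E,F)$ be a free pair and $\eta>0$.*

*(a) There is an isometric deformation, $\eta$-small on $F$, with $\iota F\subset\mathcal R$.*

*(b) For every skew-symmetric form $\alpha$ on $F/E$ there is an isometric deformation, $\eta$-small on $F$, with*
$$\langle(\iota f)',\iota g\rangle=\langle f',g\rangle+\alpha(f,g)\qquad\text{for } f,g\in F.$$

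*(c) For every positive semidefinite symmetric form $\sigma$ on $F/E$ there is a deformation, $\eta$-small on $E$, with*
$$\langle\iota f,\iota g\rangle=\langle f,g\rangle+\sigma(f,g)\qquad\text{for } f,g\in F.$$

*In (b) and (c), the deformation can be chosen so that $(\iota E,\iota F)$ is free.*

The proof is given in appendix A.

### 3.2 Long Towers of Small Width

**Lemma 3.2.** *Let $G\subset\mathcal C_s$ be split and $f\in\mathcal C_s\setminus G$. There is $y\in\mathcal C_s$ such that $G+\operatorname{span}\{f,y\}$ has a splitting that extends that of $G$. One can choose $y$ to have a singular point outside any given finite set.*

**Proof:** We may assume $f\perp G$. Take a bump $v$ whose singular points avoid the given set and the singular points of $f$. By (F1), the affine space $(\chi f+v+\mathcal W)\cap G^\perp$ is dense in $G^\perp$. The function
$$y\mapsto\langle y,f-y\rangle=\tfrac14\|f\|^2-\|y-\tfrac12f\|^2$$
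therefore takes both signs on this affine space, and so vanishes at some point $y$ of it. Now $y$ is flat at $1$ and $f-y$ is flat at $0$. Add $y$ to $G^{\mathsf L}$ and $f-y$ to $G^{\mathsf R}$. ∎

Applying lemma 3.2 to every new derivative would double the width at each step. The next lemma avoids this growth.

**Lemma 3.3.** *Let $(E,F)$ be a free pair of rank $d$, with $E$ split. For every $T\ge1$ and $\eta>0$ there are an isometric deformation $\iota$, $\eta$-small on $F$, and a tower*
$$\iota E=G_0\preceq G_1\preceq\cdots\preceq G_T\subset\mathcal R$$
*of width $4d$ such that $\iota F\subset G_1$.*

**Proof:** We apply finitely many deformations, keeping the same names for the deformed spaces. Each will be isometric on all split spaces built before it, and as small as we wish on $G_1$. The map $\iota$ is their composition, restricted to $F$.

*Step 1: the space $G_1$.* Set $G_0=E$, and let $e_1,\ldots,e_d$ be a basis of $F\ominus E$. By (F1), choose $v_1,\ldots,v_d$ such that $\langle f,v_p\rangle=\langle f',e_p\rangle$ for all $f\in G_0$. Take each $v_p$ to be an element of $\mathcal W$ plus a bump with new singular points. The $v_p$ are flat, and
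$$f\in G_0,\quad f\perp v_1,\ldots,v_d\quad\Longrightarrow\quad f'\in G_0. \tag{3.1}$$
Starting from $G_0$, apply lemma 3.2 to $e_1,\ldots,e_d,v_1,\ldots,v_d$ in turn, each time with a singular point that has not yet occurred. This gives a split space $G_1\succeq G_0$ that contains $F$ and the $v_p$. The pair $(G_0,G_1)$ is free of rank $4d$.

*Step 2: sealing $G_1$.* Call a split space $G$ *sealed* if $\Pi_{G^{\mathsf R}}f'$ and $\Pi_{G^{\mathsf L}}g'$ are flat for all $f\in G^{\mathsf L}$ and $g\in G^{\mathsf R}$.

Let $W$ be the space of flat elements of $G_1$. Both components of a flat element are flat, so $W=W^{\mathsf L}\oplus W^{\mathsf R}$. Write $\Pi=\Pi_W$, and let $\kappa(f,g)=\langle f',g\rangle$ on $G_1^{\mathsf L}\times G_1^{\mathsf R}$. If $f\in G_0^{\mathsf L}$, then $f'\in G_1$ is flat at $1$, so its $\mathsf R$ component is flat. Together with the mirror statement and (2.2), this gives
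$$\kappa(f,g)=\kappa(f,\Pi g)\ \text{ if } f\in G_0^{\mathsf L},\qquad \kappa(f,g)=\kappa(\Pi f,g)\ \text{ if } g\in G_0^{\mathsf R}. \tag{3.2}$$

Suppose that $f\in G_0^{\mathsf L}$ and $\Pi f=0$. By (3.1), the $\mathsf R$ component $g_0$ of $f'$ lies in $G_0^{\mathsf R}$. Then (3.2) gives
$$\|g_0\|^2=\kappa(f,g_0)=\kappa(\Pi f,g_0)=0,$$
so $\kappa(f,\cdot)=0$. In the same way, $\kappa(\cdot,g)=0$ if $g\in G_0^{\mathsf R}$ and $\Pi g=0$.

It follows that the rule $\kappa_0(\Pi f,\Pi g)=\kappa(f,g)$ defines a bilinear form on $\Pi G_0^{\mathsf L}\times W^{\mathsf R}$ when $f$ is taken in $G_0^{\mathsf L}$. It defines one on $W^{\mathsf L}\times\Pi G_0^{\mathsf R}$ when $g$ is taken in $G_0^{\mathsf R}$. The two forms agree on $\Pi G_0^{\mathsf L}\times\Pi G_0^{\mathsf R}$, so they have a common bilinear extension $\kappa_0$ to $W^{\mathsf L}\times W^{\mathsf R}$.

The difference $\kappa_0(\Pi f,\Pi g)-\kappa(f,g)$ vanishes when $f\in G_0^{\mathsf L}$ or $g\in G_0^{\mathsf R}$. Hence it is the off-diagonal block of a skew-symmetric form $\alpha$ on $G_1/G_0$. After lemma 3.1(b) is applied with this $\alpha$, we have $\kappa(f,g)=\kappa_0(\Pi f,\Pi g)$ for all $f$ and $g$. Thus $G_1$ is sealed.

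*Step 3: prolongation.* Suppose that $G_t$ is sealed and that $(G_{t-1},G_t)$ is free of rank $4d$. Put
$$G_{t+1}=G_t+\partial G_t,\qquad B^{\mathsf L}=(1-\Pi_{G_t})\partial G_t^{\mathsf L},\qquad B^{\mathsf R}=(1-\Pi_{G_t})\partial G_t^{\mathsf R}.$$
The pair $(G_t,G_{t+1})$ is free of rank $4d$. The map $f\mapsto(1-\Pi_{G_t})f'$ is thus an isomorphism from $G_t/G_{t-1}$ onto $G_{t+1}\ominus G_t$. So the latter space is the algebraic direct sum of $B^{\mathsf L}$ and $B^{\mathsf R}$. Because $G_t$ is sealed, the elements of $B^{\mathsf L}$ are flat at $1$ and those of $B^{\mathsf R}$ are flat at $0$.

Choose a symmetric form $\sigma$ on $G_{t+1}/G_t$ that equals $-\langle\cdot,\cdot\rangle$ on $B^{\mathsf L}\times B^{\mathsf R}$. Take its diagonal blocks large enough to make it positive. Lemma 3.1(c) then makes $B^{\mathsf L}$ and $B^{\mathsf R}$ orthogonal, and keeps them orthogonal to $G_t$. Now $G_{t+1}$ is split, with components $G_t^{\mathsf L}\oplus B^{\mathsf L}$ and $G_t^{\mathsf R}\oplus B^{\mathsf R}$. Next use lemma 3.1(b) to arrange that $\partial B^{\mathsf L}\perp B^{\mathsf R}$.

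The space $G_{t+1}$ is sealed. Indeed, for $f\in G_t^{\mathsf L}$ we have $f'\in G_t+B^{\mathsf L}$, so the $\mathsf R$ component of $f'$ is the flat function $\Pi_{G_t^{\mathsf R}}f'$. For $f\in B^{\mathsf L}$ we have $f'\perp B^{\mathsf R}$. We also have $f'\perp G_t^{\mathsf R}$ by (2.2), because $\partial G_t^{\mathsf R}\subset G_t+B^{\mathsf R}$. The same arguments hold with $\mathsf L$ and $\mathsf R$ exchanged.

Repeat step 3 until $G_T$ is reached. Finally, apply lemma 3.1(a) to $(G_{T-1},G_T)$. ∎

### 3.3 Absorbing a Reference Space

The next lemma shows that the antiderivatives of one function suffice to split a reference space of any size. This prevents the width from growing from one stage to the next.

**Lemma 3.4.** *For every $N\ge1$ there is a flat function $u\in\mathcal C_N$, with a singular point, that has the following property. Set $y_0=u$, $y_k(x)=\int_x^1y_{k-1}$, and $Y=\operatorname{span}\{y_1,\ldots,y_N\}$. Then $Y\subset\mathcal C_N$, and an element of $\mathcal R_N+Y$ is orthogonal to $Y$ if and only if it is flat at $0$.*

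**Proof:** Let $If(x)=\int_0^xf$, so that $y_k=(I^*)^ku$. Let $U$ consist of the elements of $\mathcal R_N$ that are flat at $0$. Then $\mathcal R_N=\mathcal P_N+U$. Take a basis $(f_\nu)$ of $IU+\cdots+I^NU$. We look for $u$ with $\int u\ne0$ such that
$$\langle u,I^ku\rangle=0\quad(2\le k\le2N),\qquad\langle u,f_\nu\rangle=0\quad\text{for all }\nu. \tag{3.3}$$

Try $u=\tau^{-1}w(x/\tau)+h$, where $w$ is extended by zero and $h\in\mathcal W$. The first term is nonnegative, has integral one, and is supported in $[0,\tau]$. As $\tau\to0$, the left sides of (3.3) therefore tend to
$$\Big\langle h,\frac{x^{k-1}}{(k-1)!}\Big\rangle+\langle h,I^kh\rangle\qquad\text{and}\qquad\langle h,f_\nu\rangle.$$
The $f_\nu$ are flat at $0$, so they and the monomials are linearly independent. By (F1), the linear part of the limit map is onto when $h$ ranges over a suitable finite dimensional subspace of $\mathcal W$. By (F3), (3.3) has solutions with $h\to0$. For small $\tau$ we get $\int u\neq0$, and $u$ is singular at $\tau$.

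Cauchy's formula for repeated integrals gives
$$y_k=q_k+(-1)^kI^ku,\qquad q_k(x)=\int_0^1\frac{(t-x)^{k-1}}{(k-1)!}\,u(t)\,dt.$$
Since $\int u\ne0$, the polynomials $q_1,\ldots,q_N$ form a basis of $\mathcal P_N$. Hence $Y\subset\mathcal C_N$, and every $f\in\mathcal R_N+Y$ can be written as $f=y+z$ with
$$y\in Y,\qquad z\in U+\operatorname{span}\{Iu,\ldots,I^Nu\}.$$
The function $z$ is flat at $0$, and it is orthogonal to $Y$ by (3.3). Each of the two conditions in the lemma is thus equivalent to $y=0$. ∎

The following lemma describes one full stage.

**Lemma 3.5.** *Let $E\subset\mathcal R_{N-1}$ be a split space with $\dim((E+\partial E)/E)\le20$, and let $\eta>0$. There are a linear isometry $\iota:\mathcal R_N\to\mathcal R$ and a tower $\iota E=D_0\preceq\cdots\preceq D_N\subset\mathcal R$ of width $113$ such that:*

1. *$\iota f-f$ is flat, and $\|\iota f-f\|\le\eta\|f\|$;*
2. *$(\iota f)'=\iota(f')$ whenever $f,f'\in\mathcal R_N$;*
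3. *$\iota\mathcal R_t\subset D_t$ for $0\le t\le N$;*
4. *$\dim((D_N+\partial D_N)/D_N)\le20$.*

**Proof:** Take $u$ and $Y$ from lemma 3.4, and define
$$F=\mathcal R_N+Y,\qquad F^{\mathsf L}=E^{\mathsf L}+Y,\qquad F^{\mathsf R}=F\ominus F^{\mathsf L}.$$
By that lemma, $F$ is split and $E\preceq F$. By (2.3), $\partial E\subset F$.

Let $F^+$ be spanned by $F$, $u$, and the four functions $wx^{-k}$, $w(1-x)^{-k}$ with $k=2N+1,2N+2$. Then $\partial F\subset F^+$. We claim that $(F,F^+)$ is free of rank $5$.

Consider a relation modulo $F$ among the derivatives of these five functions. The terms coming from $u$ and $Y$ combine into an expression $P(\partial)y_N$ that lies in $\mathcal R$. Since $y_N$ has a singular point, (F2) gives $P=0$. Divide the remaining relation by $w$, and let $m$ be the highest order of differentiation in it. The four terms of order $m$ have poles of orders $2N+2m+1$ and $2N+2m+2$, two at each endpoint. No other term has poles of these orders, so they cannot cancel. This proves the claim.

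Lemma 3.3 now gives $\iota$, with properties 1 and 2, and a tower $\iota F=G_0\preceq\cdots\preceq G_N\subset\mathcal R$ of width $20$. The map $\iota$ is isometric on $F^+$ and commutes with $\partial$ on $F$. We therefore omit it from the notation.

It remains to spread the split space $Z=F\ominus E$ along this tower. On $Z$, let $A=\Pi_Z\partial$ and $Q=\Pi_{Z^{\mathsf L}}$. Define
$$\Sigma_0=\Pi_Z\partial E+\operatorname{span}\{\Pi_Zu\}+\Pi_Z\partial(G_N\ominus F).$$
The first two summands together have dimension at most $21$. For $f\in G_N\ominus F$ and $z\in Z$,
$$\langle f',z\rangle=f(1)z(1)-f(0)z(0)-\langle\Pi_{F^+\ominus F}f,z'\rangle.$$
So the third summand has dimension at most $7$, and $\dim\Sigma_0\le28$.

Let $C=(1-Q)AQ$. By (2.2), $AQ-QA=C+C^*$. If $z\in Z^{\mathsf L}\subset E^{\mathsf L}+Y$, then $z'\in\partial E+Y+\operatorname{span}\{u\}$. Since $Y\perp Z^{\mathsf R}$, the operator $C$ has rank at most $21$, and its range lies in $(1-Q)\Sigma_0$. Hence
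$$\Sigma=\Sigma_0+Q\Sigma_0+\operatorname{ran}C^*$$
is $Q$-invariant, contains the range of $AQ-QA$, and has dimension at most $77$.

For $0\le t\le N$ put $X_t=\mathcal R_t+\operatorname{span}\{y_1,\ldots,y_t\}$, and
$$H_t=\Pi_ZX_t,\qquad Z_t=H_t+QH_t+\sum_{0\le k<t}A^k\Sigma.$$
The last sum is $Q$-invariant by induction on $t$, because $\operatorname{ran}(AQ-QA)\subset\Sigma$. Thus $Z_t$ is split. We have $Z_0=\{0\}$, $Z_N=Z$, and
$$\dim Z_{t+1}-\dim Z_t\le8+8+77=93.$$
For $t<N$ we have $\partial X_t\subset X_{t+1}+\operatorname{span}\{u\}$. So, for $f\in X_t$,
$$A\Pi_Zf=\Pi_Zf'-\Pi_Z(\Pi_Ef)'\in H_{t+1}+\Sigma.$$
It follows that $AQH_t\subset QH_{t+1}+\Sigma$, and therefore $AZ_t\subset Z_{t+1}$.

Finally, define the split spaces
$$D_t=E\oplus Z_t\oplus(G_t\ominus F).$$
Their dimensions increase by at most $93+20=113$ at each step. Let $t<N$ and $f\in D_t$. Then $f'\in G_{t+1}$, so $f'\in D_{t+1}$ as soon as $\Pi_Zf'\in Z_{t+1}$. For $f\in Z_t$ this was just shown. For $f$ in either of the other two summands, $\Pi_Zf'\in\Sigma_0\subset Z_{t+1}$. Hence $(D_t)$ is a tower.

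Property 3 holds because $X_t\subset E\oplus H_t$. Property 4 holds because $D_N=G_N$ and $\partial G_{N-1}\subset G_N$. ∎

We can now pass to the limit.

**Proof of theorem 2.3:** Start from the tower consisting of $E^0_0=\{0\}$, with $T_0=0$ and $N_0=1$. Given the tower $(E^{m-1}_t)_{t\le T_{m-1}}$, apply lemma 3.5 to its last space, with $\eta=2^{-m}$ and a sufficiently large $N=N_m\ge2N_{m-1}$. Call the resulting isometry $\iota_m$. Set $T_m=T_{m-1}+N_m$, and
$$E^m_t=\iota_mE^{m-1}_t\quad(t\le T_{m-1}),\qquad E^m_{T_{m-1}+t}=D_t\quad(0\le t\le N_m).$$
This is a tower of width $113$. By property 4, the procedure can be continued.

Fix $f\in\mathcal R_{N_m}$ and $k\ge0$, and put $f_l=\iota_l\cdots\iota_mf\in E^l_{T_m}$. Once $T_l\ge T_m+k$, the functions $f_l,\ldots,f_l^{(k)}$ all lie in the domain of $\iota_{l+1}$, and $f_{l+1}^{(k)}=\iota_{l+1}f_l^{(k)}$. From then on $\|f_l^{(k)}\|$ is constant, and
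$$\|f_{l+1}^{(k)}-f_l^{(k)}\|\le2^{-l-1}\|f_l^{(k)}\|.$$
So $f_l$ converges in $C^\infty[0,1]$ to a function $J_mf$.

The map $J_m$ is a linear isometry, $J_mf-f$ is flat, and $J_m=J_{m+1}\iota_m$. Also $(J_mf)'=J_m(f')$ whenever $f,f'\in\mathcal R_{N_m}$. Consequently the split space $E_t=J_{m+1}E^m_t$ does not depend on the choice of $m$ with $T_m\ge t$, and $(E_t)$ is a tower of width $113$.

Given $n$, let $m\ge1$ be least with $N_m\ge2n$. The doubling of the $N_l$ gives $T_{m-1}<4n$, and hence
$$J_m\mathcal R_n\subset E_{T_{m-1}+n}\subset E_{5n}.$$
For $f\in\mathcal R_n$ and $k\le n$, (2.3) gives $f^{(k)}\in\mathcal R_{N_m}$. So $(J_mf)^{(k)}=J_m(f^{(k)})$, and $J=J_m|_{\mathcal R_n}$ has the required properties. ∎

## 4 Application to Differential Operators

Let $P$ be a polynomial of degree $m$. By theorem 2.1, and because differentiation does not enlarge supports,
$$P(\partial)\xi^i_j\in\operatorname{span}\{\xi^k_l:\ |k-i|\le227m,\ |l-j|\le1\}. \tag{4.1}$$
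In particular, $\hat H_0=-\frac12\partial^2$ becomes a matrix of finite range on $\ell^2(\mathbb N\times\mathbb Z)$ that is invariant under shifts of the second index. This matrix is essentially self-adjoint on finitely supported sequences, since the span of the basis is dense in $H^2$. The free particle on the line is thus exactly a tight-binding model with finite range hopping and compactly supported orbitals.

Now consider the periodic domain $[0,L]$ of [1], with $L\ge3$ an integer. The $L$-periodizations of $\xi^i_j$, for $0\le j<L$, are orthonormal and satisfy (4.1) with shifts taken modulo $L$. Choosing $p_{j+L}=p_j(\cdot-L)$ in the proof of (2.1) gives the same estimate for periodic functions, with a constant independent of $L$. So the periodizations are SOBFs in the sense of [1]. Their tensor products in dimension $d$ give a Laplacian with $O(d)$ nonzero entries per row.

Suppose a function on $[0,L]$ is stored by the $M=NL$ coefficients of depth at most $N$, and the matrix entries are given. Then $P(\partial)$ is applied exactly in $O(M)$ arithmetic operations. The equation $(\hat H_0+\lambda)\psi=f$ with $\lambda>0$ occurs in each step of the computation of CPWs in [1]. The discrete Fourier transform in the shift index reduces its Galerkin system to $L$ positive definite banded systems of size $N$. The total cost is $O(M\log L)$. By Céa's lemma and (2.1), the $H^1$ error is $O(N^{1-s})$ when $\psi\in H^s$ with $s\ge1$. These counts assume exact arithmetic and say nothing about conditioning.

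## 5 Conclusion

This paper shows that shift orthogonality, smoothness, short support, spectral order of approximation and an exactly banded derivative can all hold in one basis. The overlap between neighboring supports can be arbitrarily small, but it cannot be removed.

Three questions remain open. The least possible half-bandwidth in depth lies between $2$ and $227$, and no effort was made to lower the second number. The construction gives no upper bound on $\|\partial\xi^i_0\|$, and we do not know whether polynomial growth in $i$ is attainable. We also do not know whether the truncated expansions themselves can be made to converge in every $H^r$.

## Appendix A. Deformations of Free Pairs

Here lemma 3.1 is proved. We first put the pair in a normal form, which is a version of Brunovský's [13].

**Normal form.** Let $F^{[0]}=F$ and $F^{[k+1]}=\{f\in E:f'\in F^{[k]}\}$, so that $F^{[1]}=E$. These spaces decrease to a $\partial$-invariant space that contains $\mathcal P_s$. Its elements solve differential equations with constant coefficients, so they equal their Taylor series at $0$. The limit space is therefore $\mathcal P_s$.

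Differentiation induces injections $F^{[k+1]}/F^{[k+2]}\to F^{[k]}/F^{[k+1]}$. Take a basis of the last nonzero quotient, differentiate it, complete the result to a basis of the preceding quotient, and continue. This produces functions $\phi_1,\ldots,\phi_d$ and integers $n_p\ge0$. The $\phi_p^{(a)}$ with $0\le a\le n_p$ form a basis of $F$ modulo $\mathcal P_s$, and those with $a<n_p$ form a basis of $E$ modulo $\mathcal P_s$.

Write $e_p=\phi_p^{(n_p)}$ and $n=\max n_p$. By freeness, all the $\phi_p^{(a)}$, $a\ge0$, are independent modulo $\mathcal P_s$. Let $\mathcal M$ be their span together with $\mathcal P_s$. For flat $g_1,\ldots,g_d\in\mathcal C_s$, define $\iota_g$ on $\mathcal M$ by
$$\iota_g\phi_p^{(a)}=(\phi_p+g_p)^{(a)},\qquad\iota_g\pi=\pi\quad(\pi\in\mathcal P_s).$$
This map commutes with $\partial$. Put
$$\Delta_g(f_1,f_2)=\langle\iota_gf_1,\iota_gf_2\rangle-\langle f_1,f_2\rangle.$$

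**Surjectivity.** Call a symmetric form $\beta$ on $\mathcal M$ *admissible* if it vanishes on $\mathcal P_s\times\mathcal P_s$ and satisfies $\beta(f_1',f_2)=-\beta(f_1,f_2')$. Each $\Delta_g$ is admissible, because the $g_p$ are flat. Let $X=F+\partial F$ in case (b), and $X=F$ in the other two cases. Let $\mathcal S$ be the finite dimensional space of restrictions of admissible forms to $X\times F$.

The linear part of $h\mapsto\Delta_h$ maps $\mathcal W^d$ onto $\mathcal S$. Indeed, given an admissible $\beta$, use (F1) to choose $h_p\in\mathcal W$ with
$$\langle h_p,\phi_q^{(c)}\rangle=\tfrac12\beta(\phi_p,\phi_q^{(c)})\quad(c\le2n+1),\qquad\langle h_p,\pi\rangle=\beta(\phi_p,\pi)\quad(\pi\in\mathcal P_s).$$
Integration by parts gives
$$\langle h_p^{(a)},\phi_q^{(b)}\rangle=\tfrac12\beta(\phi_p^{(a)},\phi_q^{(b)})\quad(a+b\le2n+1),\qquad\langle h_p^{(a)},\pi\rangle=\beta(\phi_p^{(a)},\pi).$$
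So the linear part of $\Delta_h$ equals $\beta$ on $X\times F$. Fix a finite dimensional space $H\subset\mathcal W^d$ that is already mapped onto $\mathcal S$.

**Exact correction.** Suppose that $g=g(\tau)$ tends to $0$ in $L^1$, and that the limits
$$\beta(\phi_p^{(a)},\phi_q^{(b)}):=\lim_{\tau\to0}\langle g_p^{(a)},g_q^{(b)}\rangle \tag{A.1}$$
exist whenever $\phi_p^{(a)}\in X$ and $\phi_q^{(b)}\in F$. Extend $\beta$ by zero when either argument lies in $\mathcal P_s$. For every fixed smooth $\psi$,
$$\langle g_p^{(a)},\psi\rangle=(-1)^a\langle g_p,\psi^{(a)}\rangle\to0.$$
Hence the quadratic maps $h\mapsto\Delta_{g+h}$ from $H$ to $\mathcal S$ converge, coefficient by coefficient, to $h\mapsto\beta+\Delta_h$. In particular $\beta\in\mathcal S$. By (F3), there are $h=h(\tau)\to0$ in $H$ such that
$$\Delta_{g+h}=\beta\quad\text{on }X\times F.$$
In each case below we take $\iota=\iota_{g+h}$ with $\tau$ small.

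**Proof of (a):** Each $\phi_p$ is the sum of a flat function and an element of $\chi\mathcal P_s+(1-\chi)\mathcal P_s$. By (F1), there are flat $g_p\to0$ in $C^\infty$ with $\phi_p+g_p\in\mathcal R$. Then $\beta=0$, so $\iota$ is isometric on $F$. It tends to the identity, and $\iota F\subset\mathcal R$. ∎

**Proof of (b) and (c):** The space $\mathcal U=\operatorname{span}\{w^{(k)}:k\ge n\}$ is infinite dimensional. On it, the form $\langle\gamma',\tilde\gamma\rangle$ is skew-symmetric. It is also nondegenerate, as the choice $\tilde\gamma=\gamma'$ shows. So $\mathcal U$ has symplectic subspaces of every even dimension.

In case (b) we can therefore choose $\gamma_p\in\mathcal U$ with $\langle\gamma_p',\gamma_q\rangle=\alpha(e_p,e_q)$. In case (c) choose $\gamma_p\in\mathcal U$ with $\langle\gamma_p,\gamma_q\rangle=\sigma(e_p,e_q)$. Let $\Gamma_p$ be the combination of derivatives of $w$ with $\Gamma_p^{(n_p)}=\gamma_p$, extended by zero.

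In case (b) set $g_p(x)=\tau^{n_p}\Gamma_p(x/\tau)$. Then
$$\langle g_p^{(a)},g_q^{(b)}\rangle=\tau^{(n_p+1-a)+(n_q-b)}\langle\Gamma_p^{(a)},\Gamma_q^{(b)}\rangle.$$
Only the terms with $a=n_p+1$ and $b=n_q$ survive in (A.1). Thus $\beta=0$ on $F\times F$, and $\beta(f_1',f_2)=\alpha(f_1,f_2)$ for $f_1,f_2\in F$. Also $\|g_p^{(a)}\|\to0$ for $a\le n_p$, which gives smallness on $F$.

In case (c) set $g_p(x)=\tau^{n_p-1/2}\Gamma_p(x/\tau)$. The exponent above becomes $(n_p-a)+(n_q-b)$, so $\beta=\sigma$. Also $\|g_p^{(a)}\|\to0$ for $a<n_p$, which gives smallness on $E$.

To obtain freeness, add a small nonzero multiple of a bump to each $g_p$ before solving for $h$. Choose these bumps with disjoint supports and new singular points, and so small that none of the limits changes. Each function $\phi_p+g_p+h_p$ then has a singular point at which the other $d-1$ are analytic. By (F2), all their derivatives are independent modulo $\mathcal P_s$. Hence $\iota$ is injective and $(\iota E,\iota F)$ is free. ∎

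## Appendix B. Restrictions on Compactly Supported SOBFs

Here the three parts of theorem 2.2 are proved.

**Proof of part 1:** Suppose that $P$ exists. The functions $X_n(\lambda)=\int\xi^n_0(x)e^{-\lambda x}dx$ are entire and of exponential type. They have no common zero. Indeed, the expansion of any $f\in L^2(0,1)$ uses only basis functions supported in a fixed bounded interval. A common zero $\lambda_0$ would thus give $\int fe^{-\lambda_0x}dx=0$ for every such $f$.

With $z=e^{-\lambda}$, the hypothesis reads
$$P(\lambda)X_n=\sum_{k\le n}a_{nk}(z)X_k+b_n(z)X_{n+1},$$
where $a_{nk}$ and $b_n$ are Laurent polynomials. Put $\beta_n=b_1\cdots b_{n-1}$. By induction,
$$\beta_n(z)X_n(\lambda)=p_n(z,P(\lambda))\,X_1(\lambda), \tag{B.1}$$
where $p_n(z,\cdot)$ is monic of degree $n-1$ with Laurent polynomial coefficients. For each $z_0\ne0$, the factor $p_n(z_0,P(\lambda))$ vanishes at only finitely many points of the progression $\{\lambda:e^{-\lambda}=z_0\}$. In particular $\beta_n\not\equiv0$.

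By (B.1), a zero $z_0\ne0$ of $\beta_n$ of order $\mu$ forces $X_1$ to vanish to order at least $\mu$ at all but finitely many points of that progression. By Jensen's formula, $X_1$ has $O(\rho)$ zeros in $|\lambda|\le\rho$. So the number of nonzero roots of $\beta_n$, counted with multiplicity, is bounded in $n$. Since $\beta_n$ divides $\beta_{n+1}$, some $\beta=\beta_{n_0}$ is divisible by every $\beta_n$ as a Laurent polynomial.

At any point $\lambda_0$, choose $n$ with $X_n(\lambda_0)\neq0$. Then (B.1) shows that $\beta(e^{-\lambda})/X_1(\lambda)$ has no pole at $\lambda_0$. This quotient is therefore entire, and its order is at most one. By the preceding paragraph, it has finitely many zeros. Hadamard's factorization theorem gives
$$\beta(e^{-\lambda})=q(\lambda)e^{c\lambda}X_1(\lambda)$$
for a polynomial $q$ and a complex constant $c$.

Each $P(\partial)^k\xi^1_0$ is a compactly supported $L^2$ function. So $X_1$ decays faster than every power on the imaginary axis. On at least one half of that axis, $e^{c\lambda}$ is bounded. There the periodic function $\beta(e^{-\lambda})$ tends to zero, which contradicts $\beta\not\equiv0$. ∎

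**Proof of part 2:** We may assume $b\ge1$. The matrix of $\partial$ has at most $c$ nonzero entries in each row and column, where $c$ depends only on $b$ and $K$. Hence $\|f'\|\le ca_n\|f\|$ for $f$ in the span of the first $n$ depths. It follows that $\xi^1_0$ is smooth, and that
$$\sup|\partial^k\xi^1_0|\le|K|^{1/2}\,\|\partial^{k+1}\xi^1_0\|\le M_k:=|K|^{1/2}\prod_{l=0}^{k}c\,a_{1+lb}.$$
The sequence $M_k$ is logarithmically convex. By the Denjoy–Carleman theorem [15, theorem 19.11], a nonzero compactly supported function can satisfy such bounds only if $\sum_kM_k/M_{k+1}<\infty$. Thus $\sum_l1/a_{1+lb}<\infty$, and monotonicity gives $\sum_i1/a_i<\infty$. ∎

**Proof of part 3:** If the basis lies in $H^1$, its elements are continuous. They all vanish at the left endpoint of $K$, and so does every $H^1$ limit of their combinations. ∎
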